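\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[titletoc,title]{appendix}

\newcommand{\kn}{\mathrm{kn}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Sharp Threshold for the Number of Knot Candidates\\ in B-Spline Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yagishita and Gotoh fit a spline of degree $p$ by least squares, using at most $K$ knots from a grid with $l$ cells, and they recommend a large $l$.
This paper determines how $l$ affects the integrated squared error of the exact solution.
We consider $n$ uniformly distributed design points, Gaussian noise, and a polynomially growing $K$ that suffices to approximate the regression function.
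When $l$ lies between constant multiples of $n/\log n$ and $n$, we show that the error of every solution is
\[
n^{-1+o(1)}\max\big\{K,\ (Ke^{-(p+1)n/l})^{2p}\big\}
\]
with probability tending to one.
The usual rate $K/n$ therefore survives up to $l\approx\frac{2p(p+1)}{2p-1}\,n/\log K$ and no further.
With about one candidate per observation, the cubic spline with the classical number $n^{1/9}$ of knots has error $n^{-1/3+o(1)}$ instead of $n^{-8/9}$.
The loss is invisible at the design points, and any fixed positive P-spline penalty removes it.
\end{abstract}

\section{Introduction}
A practical way to choose the knots of a regression spline is to lay down a fine grid of candidates and let the least squares criterion pick a few of them.
The A-spline of Goepp, Bouaziz and Nuel \cite{goepp} does this with an $\ell_0$ penalty.
Yagishita and Gotoh \cite{yg} instead bound the number of used knots by $K$, and convert the bound into an exact trimmed $\ell_1$ penalty.
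Their experiments measure the integrated squared error.
As the number $l$ of grid cells grows to a few times the sample size $n$, the A-spline begins to oscillate, while their estimates remain stable.
Those estimates come from a local algorithm, with $K$ chosen by the Bayesian information criterion (BIC).
We ask whether the stability belongs to the constrained problem itself: \emph{for a given $K$, how many candidates can its exact solution afford?}

Existing theory suggests an error of order $K\log n/n$ whatever $l$ is, but it does not cover this question.
Shen, Han and Han \cite{shen} prove a sharp-order oracle inequality with remainder $K\log(en/K)/n$ for the cardinality-constrained spline.
Their design is equally spaced, and their error is measured at the design points.
Under random design, the bounds in \cite{gyorfi} concern truncated estimates, and the free-knot theory of Stone and Huang \cite{stone} restricts the mesh ratio of the knots.
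Results for a fixed space \cite{huang,cohen} rest on the equivalence of the empirical and integral norms, which fails for the whole candidate space once a B-spline has no data in its support.
For gradient boosted trees, Kanoh \cite{kanoh} reports that the test error can peak as the number of split candidates grows.
We know of no result that gives the integrated error of the unmodified estimator when the norms are not equivalent.

We obtain the following results.
\begin{itemize}
\item We find the exact exponent of the integrated error as a function of $K$ and $l$ (Theorem \ref{thm:main}).
Beyond an explicit threshold for $l$, the error rises from $K/n$ to $K^{2p}/n$.
This happens for every regression function under consideration, including zero.
\item The roughness parameter $c$ of \cite{yg}, whose role is left there for future work, is decisive.
Every fixed $c>0$ restores the rate $K/n$ up to logarithms (Theorem \ref{thm:ridge}).
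\end{itemize}

Section \ref{sec:form} sets up the problem and states the theorems.
Section \ref{sec:method} describes the structure of exact solutions on which the proofs rest, and Section \ref{sec:concl} lists what remains open.
All proofs are in Appendix \ref{app}.

\section{Formulation}\label{sec:form}

\subsection{Cardinality-constrained B-spline regression}
We observe $y_i=f(x_i)+\epsilon_i$, $i=1,\dots,n$, where the $x_i\sim\mathrm U(0,1)$ and $\epsilon_i\sim\mathrm N(0,1)$ are all independent.
Any other fixed positive noise level reduces to this one by scaling.
Fix a degree $p\ge1$ and put $t_j=j/l$.
Let $B_j$ be the B-spline with knots $t_j,\dots,t_{j+p+1}$, and let $\mathcal S$ be the span of $B_{-p},\dots,B_{l-1}$ on $[0,1]$.
For $s=\sum_j\alpha_jB_j$, let $\kn(s)$ be the set of candidates $t_1,\dots,t_{l-1}$ at which $s^{(p)}$ jumps.
The problem of \cite{yg} is
\begin{equation}\label{eq:P}
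\underset{s\in\mathcal S}{\mbox{minimize}}\quad\frac12\sum_{i=1}^n\big(y_i-s(x_i)\big)^2+\frac c2\|\bm D\bm\alpha\|_2^2
\qquad\mbox{subject to}\quad|\kn(s)|\le K,
\end{equation}
where $\bm D$ is the second difference matrix.
As in \cite{yg}, the main case is $c=0$, which we assume except in Theorem \ref{thm:ridge}.
A \emph{solution} $\hat s$ is a global minimizer of \eqref{eq:P}.
By \cite[Theorem 3.1]{yg}, the solutions are also the global minimizers of the trimmed $\ell_1$ formulation with a large enough penalty parameter.
We study
\[
\MSE(\hat s)=\int_0^1\big(\hat s(x)-f(x)\big)^2dx
\]
as $n\to\infty$, under two assumptions.

\begin{assumption}\label{as:size}
$K=n^{\kappa+o(1)}$ with $0<\kappa<1$.
The mean number $\mu=n/l$ of observations per cell is bounded away from zero, and $\mu/\log n\to\theta\in[0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:f}
The fixed function $f$ is H\"older continuous of some positive order.
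There are $f_*\in\mathcal S$, depending on $n$, with $|\kn(f_*)|=o(K)$ and $\sup|f-f_*|^2=o(K\log n/n)$.
\end{assumption}

Assumption \ref{as:f} holds for every $\kappa$ if $f$ is a spline of degree $p$ with finitely many simple knots, as in the comparison with the A-spline in \cite{yg}.
Indeed, moving the knots to the grid changes $f$ by $O(1/l)$.
It also holds if $f\in C^{p+1}[0,1]$ and $K$ is at least of the classical order $n^{1/(2p+3)}$.
In that case one approximates $f$ with about $K/\log\log n$ nearly equally spaced knots.

\subsection{A motivating example}\label{sec:example}
The following heuristic predicts the answer.
Let $f=0$, and suppose that the support of $B_j$ contains a single design point $x_i=t_j+\delta/l$, where $0<\delta<1$.
Spending $p+2$ knots on $B_j$ removes the residual at $x_i$, whatever $\delta$ is.
The coefficient needed is $p!\,\epsilon_i\delta^{-p}$, which adds about $\delta^{-2p}/l$ to the MSE.
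Suppose that the solution consists of about $K$ narrow bumps, at places unrelated to the design.
Then about $K\delta e^{-(p+1)\mu}$ of them meet such a configuration with offset at most $\delta$.
The worst one has $\delta^{-1}\approx Ke^{-(p+1)\mu}$.

A proof has to exclude two possibilities.
The solution might avoid these configurations, since it has other ways to fit the same observations.
It might also prefer them, since it sees the design, and a single very bad bump would spoil the MSE.

\subsection{Error of the selected spline}
\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:size} and \ref{as:f}, and let
\[
\omega=\max\big\{\kappa,\ 2p\big(\kappa-(p+1)\theta\big)\big\}-1 .
\]
For every $\eta>0$, with probability tending to one, every solution satisfies
$n^{\omega-\eta}\le\MSE(\hat s)\le n^{\omega+\eta}$.
\end{theorem}

The proof is in Appendices \ref{app:lower} and \ref{app:upper}.
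The exponent has its usual value $\kappa-1$ if and only if $\theta\ge\frac{(2p-1)\kappa}{2p(p+1)}$, that is,
\begin{equation}\label{eq:threshold}
l\le(1+o(1))\,\frac{2p(p+1)}{2p-1}\cdot\frac n{\log K}.
\end{equation}
For cubic splines the constant is $4.8$.
B-splines without data already occur when $\theta<1/(p+1)$, so \eqref{eq:threshold} extends into the range where the design matrix of $\mathcal S$ is rank deficient.

If $l$ is of order $n$, the error is $K^{2p}n^{-1+o(1)}$.
It tends to zero for $\kappa<1/(2p)$ and to infinity for $\kappa>1/(2p)$.
For $p=3$, $f\in C^4$ and $K\asymp n^{1/9}$, it is $n^{-1/3+o(1)}$, whereas $K$ equally spaced knots give $n^{-8/9}$.

The error at the design points shows none of this.
Put
\[
\lambda=\frac2{p+2}\log\frac nK .
\]

\begin{proposition}\label{prop:in}
Suppose Assumptions \ref{as:size} and \ref{as:f}.
For every $\eta>0$, with probability $1-O(1/n)$, every solution satisfies
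$\big|\sum_i(\hat s(x_i)-f(x_i))^2-K\lambda\big|\le\eta K\lambda$.
\end{proposition}

See Appendix \ref{app:in} for the proof.
The order $K\log(n/K)$ is known for fixed designs \cite{shen}.
The observation that an isolated spike needs $p+2$ knots also underlies the phase transition found there.

\begin{theorem}\label{thm:ridge}
Suppose Assumptions \ref{as:size} and \ref{as:f}, and fix $c>0$.
With probability tending to one, every solution of \eqref{eq:P} satisfies $\MSE(\hat s)\le K(\log n)^{O(1)}/n$.
\end{theorem}

This is proved in Appendix \ref{app:ridge}.

\section{Method of Analysis}\label{sec:method}
From now on both assumptions are in force, and the $x$-axis is stretched by the factor $l$.
The candidates are then integers, the \emph{cells} are $I_k=[k,k+1)$, and $\MSE(\hat s)=l^{-1}\int_0^l(\hat s-f)^2$ with $l=n^{1+o(1)}$.
We write $L=\log n$ and
\[
\ip uv_J=\sum_{x_i\in J}u(x_i)v(x_i),\qquad\|u\|_J^2=\ip uu_J,
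\]
omitting $J$ when $J=[0,l]$.
We regard $y$ and $\epsilon$ as functions on the design points.

The letter $C$ denotes constants that depend only on $p,\kappa,\theta$ and $\inf\mu$, and the same holds for $r_0$ and $r_1$ below.
The symbols $O(\cdot)$ and $o(\cdot)$ may depend on any fixed parameter.
A statement holds \emph{with high probability} (w.h.p.) if, with probability $1-O(1/n)$, it holds for all solutions at once.

First, a solution is controlled on every short interval, without exception.

\begin{proposition}\label{prop:local}
There is an integer $r_0$ such that for every fixed $A$, w.h.p., every interval $J$ of length at most $L^A$
\begin{enumerate}[(a)]
\item contains at most $r_0$ knots of $\hat s$, and
\item satisfies $\|\hat s-f\|_J^2\le CL$.
\end{enumerate}
\end{proposition}

Second, although \eqref{eq:P} is not convex, $\lambda$ acts as a price at which knots can be released.

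\begin{proposition}\label{prop:price}
There is $r_1$ such that the following holds w.h.p.\ for all fixed positive integers $m$ and $A$.
For every union $X$ of at most $L^A$ cells, some $w\in\mathcal S$ vanishes on $X$ and satisfies
\[
|\kn(\hat s-w)|\le K-m,\qquad\|y-\hat s+w\|^2\le\|y-\hat s\|^2+(m+r_1)\lambda .
\]
\end{proposition}

Hence the solution must respond to almost every bump that is worth more than $(p+2)\lambda$.
Let $\xi_j=\ip\epsilon{B_j}/\|B_j\|$, with $\xi_j=0$ if $\|B_j\|=0$.
Let $\Lambda$ be the set of multiples of $p+2$ in $(0,l-p-1)$.
The $B_j$ with $j\in\Lambda$ have disjoint supports.

\begin{proposition}\label{prop:spike}
For every $\eta>0$ there is $\chi>0$ such that, w.h.p., all but $O(1)$ of the $j\in\Lambda$ with $\xi_j^2\ge2(1-\kappa+\eta)L$ satisfy
$|\ip{\hat s-f}{B_j}|\ge\chi\sqrt L\,\|B_j\|$.
\end{proposition}

The three propositions are proved in Appendix \ref{app:structure}.
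They exclude the first possibility raised in Subsection \ref{sec:example} and give the lower bound.

For the upper bound, we attach to each short window a threshold that depends only on the data outside it.
An isolated cluster of at least $p+2$ knots is selected in the window only if the noise there nearly reaches the threshold.
Conversely, noise above the threshold forces a knot nearby, and this can happen in only $KL^{O(1)}$ windows.
The two events have the same probability up to logarithms, and the bound for the first holds for every design inside the window.
Thus selection cannot favor ill-conditioned windows by more than a logarithmic factor (Lemma \ref{lem:select}).
The comparison is in the spirit of the local modification arguments of percolation theory.

\section{Concluding Remarks}\label{sec:concl}
A bound on the number of knots does not by itself make a fine grid safe.
For the exact solution one should either respect \eqref{eq:threshold} or take $c>0$.

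Our results concern global solutions with a prescribed, growing $K$, so they do not contradict the experiments of \cite{yg}.
They suggest that the stability seen there comes from the small $K$ chosen by the BIC or from the local algorithm, neither of which we have analyzed.
We also leave open the size of the factor $n^{o(1)}$ and the range $l/n\to\infty$.
In that range many knot sets give the same fitted values, and the error may depend on how ties are broken.

\begin{appendices}
\section{Proofs}\label{app}

\subsection{Preliminary lemmas}
Throughout, $n$ is large and polynomials in $x$ have degree at most $p$.
Put
\[
Q_J(s)=\|s-f\|_J^2-2\ip\epsilon{s-f}_J,\qquad Q(s)=Q_{[0,l]}(s)=\|y-s\|^2-\|\epsilon\|^2 .
\]
Put $\epsilon'=y-f_*$, so that $\|\epsilon'-\epsilon\|^2=o(KL)$.
For some $\zeta>0$, the oscillation of $f$ on any interval of length $L^{O(1)}$ is at most $n^{-\zeta}$.

We use the following standard facts \cite{deboor,ramshaw}.
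The B-splines $N_i$ of a strictly increasing finite knot sequence are nonnegative, sum to at most one, and have total variation at most two.
They form a basis of the splines with those knots on the interval between the $(p+1)$-th knots from the two ends.
If $\sum_ic_iN_i$ equals a polynomial $q$ on a subinterval of the support of $N_i$, then $c_i$ is the polar form of $q$ at the $p$ inner knots of $N_i$.
Consequently,
\begin{equation}\label{eq:coef}
|c_i|\le C\sup_J|q|\quad\mbox{for every interval $J$ containing the support of $N_i$}.
\end{equation}
Also, enlarging an interval by a bounded factor increases $\sup|q|$ by at most a bounded factor.

Call a cell \emph{regular} if each of its $2p+1$ equal parts contains a design point.
If each part of a cell $I$ contains at least $M\ge1$ points, then Lagrange interpolation at $M$ disjoint sets of points from the odd-numbered parts gives
\begin{equation}\label{eq:regular}
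\sup_I|q|\le CM^{-1/2}\|q\|_I .
\end{equation}

\begin{lemma}\label{lem:design}
The following hold w.h.p.
\begin{enumerate}[(a)]
\item Every cell contains at most $CL$ design points, and $\max_i|\epsilon_i|\le2\sqrt L$.
\item Every interval $J\subset[0,l]$ with $|J|\ge L^2$ contains a regular cell. Its number of design points differs from $\mu|J|$ by at most $L^{-1/4}\mu|J|$.
\item For fixed $0<t<t'<1$, at least $n^{1-t'}$ indices $j\in\Lambda$ satisfy $\xi_j^2\ge2tL$.
\item For fixed $\eta>0$ and a suitable constant $M_\eta$, every cell with at least $M_\eta$ design points contains $p+1$ of them at mutual distances at least $n^{-\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the counts in (b) follow from Chernoff bounds and a union bound over intervals with integer endpoints.

Next let the sample size be Poisson with mean $n$.
Conditioning on the size being $n$ multiplies failure probabilities by at most $e\sqrt n$.
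Disjoint intervals are now independent.
A cell is regular with probability at least $1/C$, so the rest of (b) fails with probability at most $le^{-L^2/C}$.
The events in (c) are independent and have probability $n^{-t+o(1)}$, so a Chernoff bound proves (c).

For (d), the probability that some $k$ design points lie in an interval of length $2n^{-\eta}$ is at most $n(4\mu n^{-\eta})^{k-1}$.
This is $O(1/n)$ for a large fixed $k$.
If a cell has no $p+1$ separated points, then $p$ such intervals cover its points.
Take $M_\eta=pk$.
\end{proof}

By Markov's inequality for polynomials, $|q|\ge\frac12\sup_J|q|$ on a subinterval of $J$ of length $|J|/(4p^2)$.
So Lemma \ref{lem:design}(b) gives
\begin{equation}\label{eq:long}
\mu|J|\sup_J|q|^2\le C\|q\|_J^2\qquad(J\subset[0,l],\ |J|\ge L^3).
\end{equation}

\begin{lemma}\label{lem:noise}
For fixed $A$ and $0<\rho<\rho'$, the following hold w.h.p.\ for all $v\in\mathcal S$.
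\begin{enumerate}[(a)]
\item If $v$ has $r$ knots, all in an interval of length $L^A$, then $\ip\epsilon v^2\le(CL+O(r\log L))\|v\|^2$.
\item If $v$ has at most $\rho K$ knots, then $\ip\epsilon v^2\le\rho'K\lambda\|v\|^2$. The same holds with $\epsilon'$ in place of $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the design, and consider $N$ linear spaces of dimension at most $d$.
By Gaussian concentration, with probability at least $1-n^{-2}$, all their elements satisfy
\begin{equation}\label{eq:gauss}
|\ip\epsilon v|\le\big(\sqrt d+\sqrt{2\log N+4L}\big)\|v\| .
\end{equation}
For (a), apply this for each $r$, with $d=r+p+1$ and $N\le l(L^A+1)^r$.

For (b), adjoin $-p,\dots,0$ and $l,\dots,l+p$ to the knots of $v$, and write $v=\sum_ic_iN_i$.
Let $h_i$ be the length of the support of $N_i$.
Call $N_i$ wide if $h_i\ge L^4$.
Apply \eqref{eq:coef} and \eqref{eq:long} on the longest knot interval of each wide $N_i$.
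No interval is used more than $p+1$ times, so
\[
\sum_{i\ \mathrm{wide}}\mu h_ic_i^2\le C\|v\|^2 .
\]

Fix a large integer $H$.
If $N_i$ is not wide, put $\tilde N_i=N_i$.
Otherwise let $2^k\le h_i<2^{k+1}$ and divide the line at the multiples of $2^k/H$.
On each piece let $\tilde N_i$ be the infimum of $N_i$, rounded down to a multiple of $1/H$.
Each piece holds at most $2\mu2^k/H$ design points, and $N_i$ has variation at most two.
Hence $\|N_i-\tilde N_i\|^2\le C\mu h_i/H$.
Put $\tilde v=\sum_ic_i\tilde N_i$.
At most $p+1$ of the functions $N_i-\tilde N_i$ are nonzero at any point.
As $v$ varies, there are at most $(l+2p+1)^{p+2}$ such functions, and \eqref{eq:gauss} applies to the lines that they span.
With the Cauchy--Schwarz inequality we obtain
\begin{equation}\label{eq:round}
\|v-\tilde v\|\le CH^{-1/2}\|v\|,\qquad|\ip\epsilon{v-\tilde v}|\le C\sqrt{\rho KL/H}\,\|v\| .
\end{equation}

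It remains to count the spaces spanned by the $\tilde N_i$.
Go through the $N_i$ in order of increasing $h_i$, and keep each one that shares no knot with those already kept.
At most $m_0=(\rho K+2p+2)/(p+2)$ are kept.
Assign every $N_i$ to a kept B-spline that shares a knot with it and is no wider.
Each kept B-spline receives at most $2p+3$ assignments.
If its left endpoint is $z$, then an $N_i$ assigned to it is supported in $[z-2h_i,z+2h_i]$.
Given $z$, there are thus $L^{O(1)}$ possibilities for $\tilde N_i$ when $N_i$ is not wide.
When it is wide, there are $O(1)$ possibilities for each of the $O(L)$ values of $k$.
Choosing the set of endpoints first, we see that the number $N$ of spaces satisfies
\[
2\log N\le2m_0\log\frac{e(l+2p+1)}{m_0}+O(K\log L)=(\rho+o(1))K\lambda .
\]
Their dimension is $O(K)=o(K\lambda)$.
Apply \eqref{eq:gauss} to $\tilde v$, use \eqref{eq:round}, and take $H$ large.
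The claim for $\epsilon'$ follows from $\|\epsilon'-\epsilon\|^2=o(K\lambda)$.
\end{proof}

Let $Z_a=[a,a+p)$.
Call an integer $a$ a \emph{cut point} if $I_a$ is a regular cell or $Z_a\cap[0,l)=\emptyset$.
By Lemma \ref{lem:design}(b), every interval of length $2L^2$ on the real line contains a cut point.

\begin{lemma}\label{lem:cut}
Assume the conclusion of Lemma \ref{lem:design}(a).
Let $a,b$ be cut points with $a+p\le b$, and put $Z=Z_a\cup Z_b$.
Let $s\in\mathcal S$ have $r$ knots in $[a,b]$, and let $g\in\mathcal S$ have none in $[a,b+p]$.
Write $u=s-g=\sum_ju_jB_j$ and $v=\sum_{a\le j<b}u_jB_j$.
Then $v$ vanishes outside $[a,b+p]$, and
\begin{gather*}
|\kn(v)|\le r+2p+2,\qquad|\kn(s-v)|\le|\kn(s)|-r+2p+2,\\
\|u\|_{[a,b)}^2\le2\|v\|^2+CL\|u\|_Z^2,\qquad
Q(s-v)-Q(s)\le2\ip{y-g}v-\|v\|^2+CL\|u\|_Z^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The support is clear, and $v=u$ on $[a+p,b]$.
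This gives the knot counts.
The difference $e=v-u\bm1_{[a,b)}$ vanishes outside $Z$.
On $Z_a$ it equals $-\sum_{j=a-p}^{a-1}u_jB_j$.
If $Z_a$ meets $[0,l)$, these coefficients are at most $C\|u\|_{I_a}$ in absolute value, by \eqref{eq:coef} and \eqref{eq:regular}.
The same argument applies to $Z_b$, so $\|e\|^2\le CL\|u\|_Z^2$.
This proves the bound on $\|u\|_{[a,b)}^2$.
Finally,
\[
Q(s-v)-Q(s)=2\ip{y-g}v-\|v\|^2-2\ip{u-v}v,
\]
and $|\ip{u-v}v|\le\|u\|_Z\|e\|+\|e\|^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:in}}\label{app:in}
Fix a small $\eta>0$ and let $u=\hat s-f_*$.
By Lemma \ref{lem:design}(c), we can choose $\lfloor(K-|\kn(f_*)|)/(p+2)\rfloor$ indices $j\in\Lambda$ with $\xi_j^2\ge(2-\eta)(1-\kappa)L$.
Adding to $f_*$ the projection of $\epsilon'$ on the span of these $B_j$ gives a feasible spline.
Since $\hat s$ is at least as good,
\[
2\ip{\epsilon'}u-\|u\|^2\ge(1-\eta)K\lambda .
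\]
Lemma \ref{lem:noise}(b) gives $\ip{\epsilon'}u\le\sqrt{(1+\eta)K\lambda}\,\|u\|$.
Therefore $\big(\|u\|-\sqrt{(1+\eta)K\lambda}\big)^2\le2\eta K\lambda$.
The claim follows because $\eta$ is arbitrary and $\|f-f_*\|^2=o(K\lambda)$. \qed

\subsection{Proofs of Propositions \ref{prop:local}--\ref{prop:spike}}\label{app:structure}
\begin{lemma}\label{lem:buy}
W.h.p., there are at least $K$ indices $j\in\Lambda$ for which adding a suitable multiple of $B_j$ to $\hat s$ lowers $Q$ by at least $(1-\kappa)L/4$.
Moreover, $|\kn(\hat s)|=K$, and $\|\cdot\|$ is a norm on $\{u\in\mathcal S:\kn(u)\subset\kn(\hat s)\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:design}(c), the number of $j\in\Lambda$ with $\xi_j^2\ge(1-\kappa)L$ exceeds $K$ by a power of $n$.
By Bessel's inequality and Proposition \ref{prop:in}, only $O(K)$ of them have $\ip{\hat s-f}{B_j}^2\ge\frac14(1-\kappa)L\|B_j\|^2$.
For the others, the gain $\ip{y-\hat s}{B_j}^2/\|B_j\|^2$ is at least $(1-\kappa)L/4$.

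If $\hat s$ had fewer than $K$ knots, its residual would be orthogonal to all polynomials and all $(x-j)_+^p$.
It would then be orthogonal to $\mathcal S$, contrary to the first claim.
Now suppose that $u\ne0$, $\kn(u)\subset\kn(\hat s)$ and $\|u\|=0$.
Then $u$ is not a polynomial, so some $\hat s+tu$ is a solution with fewer than $K$ knots.
This is impossible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}(a)]
We use the good-slice argument familiar from the calculus of variations.
Let $g$ be a constant equal to a value of $f$ on $J$, and let $u=\hat s-g$.
Choose cut points $a_0>a_1>\cdots$ and $b_0<b_1<\cdots$ with steps between $p$ and $3L^2$, such that $J\subset(a_0,b_0)$ and $b_0-a_0\le|J|+6L^2$.
For $i\le L^4$ put $E_i=1+\|u\|_{[a_i,b_i)}^2$.
Proposition \ref{prop:in} gives $1\le E_i\le n$.
Hence $E_{i+1}\le(1+L^{-2})E_{i-1}$ for some $i\ge1$.

Apply Lemma \ref{lem:cut} to $\hat s$ at $a_i,b_i$, and let $r$ and $v$ be as there.
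Then $\|u\|_Z^2\le E_{i+1}-E_{i-1}\le L^{-2}E_i$.
It follows that $E_i\le3(1+\|v\|^2)$, and that
\[
Q(\hat s-v)-Q(\hat s)\le2\ip\epsilon v-\tfrac34\|v\|^2+1 .
\]
Since $\|\hat s-f\|_J^2\le2E_i$, Lemma \ref{lem:noise}(a) yields
\begin{equation}\label{eq:surgery}
Q(\hat s-v)-Q(\hat s)\le CL+O(r\log L)-\tfrac1{24}\|\hat s-f\|_J^2 .
\end{equation}
Suppose that $k=\lfloor(r-2p-2)/(p+2)\rfloor$ is positive.
Add to $\hat s-v$ the multiples of $k$ B-splines from Lemma \ref{lem:buy} whose supports avoid that of $v$.
They exist because $k$ and $b_i-a_i$ are $L^{O(1)}$.
The result is feasible, so $k(1-\kappa)L/4\le CL+O(r\log L)$.
For large $n$ this gives $r\le r_0$, where $r_0$ does not depend on $A$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:price}]
Let $m'=m+2r_0+2p+2$.
Form $\lfloor K/m'\rfloor$ disjoint groups of $m'$ consecutive knots of $\hat s$.
Discard each group whose convex hull meets $X$ or $\kn(f_*)$.
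This leaves $(1-o(1))K/m'$ groups.

Let $u=\hat s-f_*$.
By Proposition \ref{prop:local}(a), the first $r_0+1$ knots of a group span an interval longer than $L^5$.
This interval contains at least $L^2$ disjoint sets $Z_a$ with $a$ a cut point.
Choose the one with the least $\|u\|_{Z_a}$.
Choose $Z_b$ in the same way from the span of the last $r_0+1$ knots.
Then $[a,b]$ contains at least $m+2p+2$ knots.
Lemma \ref{lem:cut} with $g=f_*$ gives a spline $v$, supported in the hull of the group, with $|\kn(\hat s-v)|\le K-m$ and $|\kn(v)|\le m'+2p+2$.

Let $V$ be the sum of these splines $v$, whose supports are disjoint.
The error terms $CL\|u\|_Z^2$ add up to at most $C\|u\|^2/L=O(K)$.
By Lemma \ref{lem:noise}(b),
\[
\sum_v\big(Q(\hat s-v)-Q(\hat s)\big)\le2\ip{\epsilon'}V-\|V\|^2+O(K)\le\frac{m'+2p+3}{m'}K\lambda .
\]
Some term is therefore at most $(m'+2p+4)\lambda$.
Take that $v$ as $w$, and put $r_1=2r_0+4p+6$.
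\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}(b)]
Return to \eqref{eq:surgery}, where now $r\le r_0$.
Take $w$ from Proposition \ref{prop:price} with $m=2p+2$ and $X=[a_i-1,b_i+p+1)\cap[0,l)$.
Then $\hat s-v-w$ is feasible, and the changes in $Q$ caused by $v$ and $w$ add.
Their sum is nonnegative, which gives $\|\hat s-f\|_J^2\le CL$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spike}]
Put $\chi=\sqrt{2(1-\kappa)+2\eta}-\sqrt{2(1-\kappa)+\eta}$, and fix an integer $m>r_1/\eta$.
Suppose that $m$ indices violate the conclusion.
Adding the best multiple of any one of their B-splines lowers $Q$ by at least $(2(1-\kappa)+\eta)L$.
By Proposition \ref{prop:price}, we can release the necessary $(p+2)m$ knots without changing $\hat s$ on their supports.
This costs at most $(2(1-\kappa)m+r_1+o(1))L$.
The exchange is feasible and lowers $Q$, a contradiction.
\end{proof}

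\subsection{Proof of the lower bound in Theorem \ref{thm:main}}\label{app:lower}
Fix a small $\eta>0$ and take $\chi$ from Proposition \ref{prop:spike}.
By that proposition and Lemma \ref{lem:design}(c), there are $n^{\kappa-2\eta}$ indices $j\in\Lambda$ with $\|\hat s-f\|_{[j,j+p+1]}^2\ge\chi^2L$.
Each of these intervals holds at most $CL$ design points, so $|\hat s-f|\ge\chi/C$ at one of them.
On the cell of that point, $\hat s-f$ is within $n^{-\zeta}$ of a polynomial.
Its square therefore has integral at least $\chi^2/C$ there.
Thus
\begin{equation}\label{eq:low1}
\int_0^l(\hat s-f)^2\ge n^{\kappa-3\eta}.
\end{equation}

Put $\nu=\kappa-(p+1)\theta$.
If $\nu\le0$, then \eqref{eq:low1} suffices.
Otherwise take $2\eta<\nu$, put $\delta=n^{2\eta-\nu}$, and fix a large integer $M$.
Call $j\in\Lambda$ a \emph{trap} if
\begin{enumerate}[(i)]
\item each of the $2p+1$ equal parts of $I_{j-1}$ contains at least $M$ design points;
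\item $[j,j+p+1)$ contains exactly one design point $x_i$, and $j<x_i<j+\delta$;
\item $\epsilon_i^2\ge2(1-\kappa+\eta)L$.
\end{enumerate}
With a Poisson sample size, these events are independent for different $j$.
Condition (i) has probability bounded away from zero, so $j$ is a trap with probability
\[
\mu\delta e^{-(p+1)\mu}\,n^{-(1-\kappa+\eta)+o(1)}=n^{\eta-1+o(1)} .
\]
As in Lemma \ref{lem:design}(c), there are w.h.p.\ at least $n^{\eta/2}$ traps in the original model.

At a trap, $\xi_j=\epsilon_i$ and $\ip{\hat s-f}{B_j}/\|B_j\|=(\hat s-f)(x_i)$.
By Proposition \ref{prop:spike}, some trap has $|(\hat s-f)(x_i)|\ge\chi\sqrt L$.
On $[j-1,j+1]$ write
\[
\hat s(x)-f(j)=q(x)+b\,(x-j)_+^p
\]
with a polynomial $q$.
By (i), \eqref{eq:regular} and Proposition \ref{prop:local}(b), we have $|q|\le C\sqrt{L/M}$ on this interval.
The constant $C$ does not depend on $M$, so we may choose $M$ to make the bound at most $\chi\sqrt L/3$.
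Then $|b|\delta^p\ge\chi\sqrt L/2$, and
\begin{equation}\label{eq:low2}
\int_{I_j}(\hat s-f)^2\ge\delta^{-2p}=n^{2p\nu-4p\eta}.
\end{equation}
Dividing \eqref{eq:low1} and \eqref{eq:low2} by $l$ proves the lower bound, since $\eta$ is arbitrary. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}\label{app:upper}
Let $R_0=\lceil L^4\rceil$, $R_{k+1}=R_k^5$ and $R_*=R_{r_0+1}$.
A \emph{window} is a set $W=[z-R_k,z+R_k]\cap[0,l]$ of one of two kinds.
An \emph{inner} window has an integer center $z\in[R_*,l-R_*]$ and $0\le k\le r_0$.
A \emph{boundary} window has $z\in\{0,l\}$ and $r_0+2\le k\le2r_0+2$.
Every window has length $L^{O(1)}$.
Put $\tau_W=R_k^{-2}$.

The \emph{flanks} of $W$ are the components of $\{x\in[0,l]:R_k<|x-z|\le R_{k+1}\}$.
Call $W$ \emph{isolated} if its flanks contain no knot of $\hat s$.
The $r_0+1$ windows with a given center have disjoint flanks, so one of them is isolated by Proposition \ref{prop:local}(a).
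Hence the isolated windows cover $[0,l]$.

For a set $S$ of candidates in $W$, let $U_S$ be the span of the B-splines of the knot sequence $S$.
For a boundary window, first adjoin $-p,\dots,0$ or $l,\dots,l+p$ to this sequence.
Elements of $U_S$ vanish on $[0,l]\setminus W$.
For an inner window, $U_S=\{0\}$ when $|S|\le p+1$.

\begin{lemma}\label{lem:decomp}
The following hold w.h.p.\ for every isolated window $W$, with $S=\kn(\hat s)\cap W$.
\begin{enumerate}[(a)]
\item Some $u_W\in U_S$ satisfies $|\hat s-f-u_W|\le\tau_W$ on $W$ and $\|u_W\|\le C\sqrt L$.
\item If $W$ is inner, some $s^\circ\in\mathcal S$ equals $\hat s$ outside $W$, satisfies $|s^\circ-f|\le\tau_W$ on $W$, and has $\kn(s^\circ)\cap W\subset\{z,\dots,z+p\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=f(z)$.
On a left or right flank, $\hat s-g$ is a polynomial $q_-$ or $q_+$.
By Proposition \ref{prop:local}(b) and \eqref{eq:long},
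\begin{equation}\label{eq:flat}
|q_\pm|\le C\sqrt{L/R_{k+1}}=o(\tau_W)\quad\mbox{on }[z-R_{k+1},z+R_{k+1}].
\end{equation}
Extend the knot sequence by the $p+1$ integers of each flank nearest to $W$.
Expand $\hat s-g$ in the resulting B-splines, on $W$ and its adjacent cells.
The support of a B-spline with an added knot contains an adjacent cell, where $\hat s-g$ is $q_-$ or $q_+$.
Its coefficient is $o(\tau_W)$ by \eqref{eq:coef} and \eqref{eq:flat}.
Let $u_W$ be the sum of the remaining terms.
The bound on $\|u_W\|$ follows from Proposition \ref{prop:local}(b).

For (b), write $q_+-q_-=\sum_jd_jB_j$ and put $s^\circ=g+q_-+\sum_{j\ge z}d_jB_j$ on $W$.
This equals $g+q_-$ to the left of $z$, and $g+q_+$ to the right of $z+p$.
The bound follows again from \eqref{eq:coef} and \eqref{eq:flat}.
\end{proof}

Define
\[
G_W=\max_S\ \sup_{u\in U_S,\ \|u\|\le1}\ip\epsilon u^2,\qquad
\Gamma_W=\max_S\ \sup_{u\in U_S,\ \|u\|\le1}\ \sup_W|u| .
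\]
Both maxima run over sets $S$ of at most $r_0$ candidates in $W$.
The second is restricted to those $S$ for which $\|\cdot\|$ is a norm on $U_S$.
By Lemma \ref{lem:buy}, every isolated window satisfies
\begin{equation}\label{eq:sup}
\sup_W|u_W|\le C\sqrt L\,\Gamma_W .
\end{equation}
The next lemma uses an elementary sublevel estimate for polynomials; see \cite{ccw} for the general theory.

\begin{lemma}\label{lem:moment}
Fix $0<\beta<1/p$.
Conditionally on the cell of every design point, the expectation of $\Gamma_W^\beta$ is at most $L^{O(1)}$.
\end{lemma}

\begin{proof}
There are $L^{O(1)}$ sets $S$, so we may treat a single one.
Let $d=O(1)$ be the dimension of $U_S$, and assume $d\ge1$.
The fractional parts of the design points are independent and uniform.
Each $d\times d$ minor of the matrix $(N_i(x_j))$ is a polynomial in $d$ of them, of degree at most $p$ in each.
If no minor is a nonzero polynomial, then $S$ never enters $\Gamma_W$.
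Otherwise fix a nonzero minor $\Psi$.
By Cramer's rule, $\sup|u|\le O(1)\|u\|/|\Psi|$ on $U_S$.

Let $\Pi=L^{O(1)}$ be the product of all pairwise distances in the knot sequence.
The B-spline recurrence shows that the coefficients of $\Psi$ are integer multiples of $\Pi^{-pd}$.
If a univariate polynomial $q$ has leading coefficient $b$, then factoring it and using H\"older's inequality give $\int_0^1|q|^{-\beta}=O(|b|^{-\beta})$, because $p\beta<1$.
Integrating one variable at a time bounds $\mathbb E|\Psi|^{-\beta}$ by $O(|b_0|^{-\beta})$, where $b_0$ is the lexicographically leading coefficient of $\Psi$.
Since $|b_0|\ge\Pi^{-pd}$, the lemma follows.
\end{proof}

Fix $\eta>0$.
Call an inner window \emph{active} if it is isolated and contains at least $p+2$ knots of $\hat s$.
Call it \emph{sparse} if it contains $p+1$ consecutive cells, each with fewer than $M_\eta$ design points.
Recall that $\nu=\kappa-(p+1)\theta$.

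\begin{lemma}\label{lem:select}
Fix $0<\beta<1/p$.
With probability tending to one, every solution satisfies
\[
\sum_{W\ \mathrm{active\ and\ sparse}}\Gamma_W^\beta\le n^{\nu+\eta}.
\]
\end{lemma}

\begin{proof}
For an inner window $W$ with center $z$, define the nonrandom classes
\begin{align*}
\mathcal F_W&=\{s\in\mathcal S:\ |\kn(s)|\le K,\ |s-f|\le\tau_W\mbox{ on }W\},\\
\mathcal F_W'&=\{s\in\mathcal F_W:\ |\kn(s)\cup\{z,\dots,z+p+1\}|\le K\}.
\end{align*}
Both contain the constant $f(z)$.
Let $m_W$ and $m_W'$ be the infima of $Q_{[0,l]\setminus W}$ over these classes.
The threshold $\Delta_W=m_W'-m_W\ge0$ depends only on the data outside $W$.

Suppose that $u$ vanishes outside $W$, that $\|u\|\le C\sqrt L$, and that $|s-f-u|\le\tau_W$ on $W$.
By Lemma \ref{lem:design}(a), the remainder $e=s-f-u$ has $\|e\|_W^2\le CLR_k^{-3}$ and $|\ip\epsilon e_W|\le CL^{3/2}R_k^{-1}$.
Hence
\begin{equation}\label{eq:decouple}
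\big|Q_W(s)-\|u\|^2+2\ip\epsilon u\big|\le1 .
\end{equation}
In particular, $|Q_W|\le1$ on $\mathcal F_W$.

\emph{Step 1: a necessary condition for selection.}
Let $W$ be active.
Optimality gives $Q(\hat s)\le m_W+1$.
The spline $s^\circ$ of Lemma \ref{lem:decomp} lies in $\mathcal F_W'$, so $Q_{[0,l]\setminus W}(\hat s)\ge m_W'$.
By \eqref{eq:decouple} with $u=u_W$, we have $Q_W(\hat s)\ge-G_W-1$.
Together with Lemma \ref{lem:noise}(a), this shows that w.h.p.
\begin{equation}\label{eq:necessary}
\Delta_W\le G_W+2\le L^2\quad\mbox{for every active }W .
\end{equation}

\emph{Step 2: a sufficient condition for a nearby knot.}
Suppose that $\xi_z^2>\Delta_W+2$.
For $s\in\mathcal F_W'$, the spline $s+\xi_zB_z/\|B_z\|$ is feasible.
Lemma \ref{lem:noise}(a) gives $|\xi_z|\le C\sqrt L$, so \eqref{eq:decouple} yields
\[
Q(\hat s)\le m_W'-\xi_z^2+1<m_W-1 .
\]
Thus $\hat s\notin\mathcal F_W$.
Then $\hat s$ has a knot within distance $R_*$ of $z$, since otherwise Lemma \ref{lem:decomp}(a) would apply with $u_W=0$.
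So, w.h.p., at most $KL^{O(1)}$ inner windows have $\xi_z^2>\Delta_W+2$.
There are $O(n)$ windows, and the exceptional probability is $O(1/n)$.
Therefore
\begin{equation}\label{eq:budget}
\sum_W\mathbb P(\xi_z^2>\Delta_W+2)\le KL^{O(1)} .
\end{equation}

\emph{Step 3: comparison.}
Let $\mathcal O_W$ be the $\sigma$-field generated by the triples $(i,x_i,\epsilon_i)$ with $x_i\notin W$.
It determines $\Delta_W$ and the number $n_W$ of design points in $W$.
Given $\mathcal O_W$, those points are independent and uniform on $W$, and their errors are independent standard normal variables.
Let $T_W\in\mathcal O_W$ be the event that $\Delta_W\le L^2$ and that $n_W$ satisfies the bound in Lemma \ref{lem:design}(b).
The following three estimates hold on $T_W$.

First, $\|B_z\|>0$ with conditional probability at least $1/C$.
The normal tail bound then gives
$\mathbb P(\xi_z^2>\Delta_W+2\mid\mathcal O_W)\ge e^{-\Delta_W/2}/(CL)$.
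By \eqref{eq:budget},
\begin{equation}\label{eq:weights}
\sum_W\mathbb E\big[\bm1_{T_W}e^{-\Delta_W/2}\big]\le KL^{O(1)} .
\end{equation}

Second, given the design, $G_W$ is a maximum of $L^{O(1)}$ chi-squared variables with at most $r_0$ degrees of freedom.
So, for every design inside $W$,
\[
\mathbb P(G_W\ge\Delta_W-2\mid\mathcal O_W,x_1,\dots,x_n)\le L^{O(1)}e^{-\Delta_W/2}.
\]

Third, the number of points in $p+1$ given cells of $W$ is conditionally binomial with mean $(p+1)n_W/|W|=(p+1+o(1))\mu$.
It is less than $(p+1)M_\eta$ with probability at most $n^{-(p+1)\theta+o(1)}$.
Sparseness depends only on the cells of the points in $W$, and $\Gamma_W$ depends only on those points.
A union bound and Lemma \ref{lem:moment} give
\[
\mathbb E\big[\bm1\{W\mbox{ sparse}\}\,\Gamma_W^\beta\mid\mathcal O_W\big]\le n^{-(p+1)\theta+o(1)} .
\]

Combining the last two displays with \eqref{eq:weights}, we obtain
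\[
\mathbb E\sum_W\bm1_{T_W}\bm1\{G_W\ge\Delta_W-2\}\,\bm1\{W\mbox{ sparse}\}\,\Gamma_W^\beta\le n^{\nu+o(1)} .
\]
By \eqref{eq:necessary}, this sum dominates the one in the lemma w.h.p.
Markov's inequality completes the proof.
\end{proof}

We now bound $\int_0^l(\hat s-f)^2$.
By Lemma \ref{lem:decomp}(a), an isolated window contributes at most $L^{O(1)}(1+\sup_W|u_W|^2)$.

\emph{Active sparse windows.}
There are at most $KL^{O(1)}$ active windows, and $\sum\Gamma_W^2\le(\sum\Gamma_W^\beta)^{2/\beta}$.
By \eqref{eq:sup} and Lemma \ref{lem:select}, the sparse ones contribute at most $L^{O(1)}(K+n^{2(\nu+\eta)/\beta})$.

\emph{Other active windows.}
By \eqref{eq:coef}, $u_W$ is a combination of those $B_j$ whose supports lie in $W$.
Each such support contains a cell with at least $M_\eta$ design points.
Lemma \ref{lem:design}(d), Lagrange interpolation and \eqref{eq:coef} bound every coefficient by $Cn^{p\eta}\|u_W\|$.
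These windows contribute at most $L^{O(1)}Kn^{2p\eta}$.

\emph{Isolated boundary windows.}
There are $O(1)$ boundary windows.
By Lemma \ref{lem:moment}, all of them have $\Gamma_W\le n^\eta$ with probability tending to one.
They contribute at most $L^{O(1)}n^{2\eta}$.

\emph{The remaining set.}
It is covered by isolated inner windows with $u_W=0$, so $|\hat s-f|\le1$ there.
Divide $[0,l]$ at the knots of $\hat s$ and $f_*$.
The pieces shorter than $L^3$ have total length $O(KL^3)$.
On the longer pieces, \eqref{eq:long} bounds the integral of $(\hat s-f_*)^2$ by $C\|\hat s-f_*\|^2=O(KL)$.
Also, $\int_0^l(f-f_*)^2=o(KL)$.
The remaining set thus contributes $O(KL^3)$.

Altogether, with probability tending to one,
\[
\int_0^l(\hat s-f)^2\le L^{O(1)}\big(Kn^{2p\eta}+n^{2(\nu+\eta)/\beta}\big).
\]
Divide by $l$, and take $\eta$ close to $0$ and $\beta$ close to $1/p$. \qed

\subsection{Proof of Theorem \ref{thm:ridge}}\label{app:ridge}
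Let $\bm\alpha^*$ be the coefficient vector of $f_*$.
Apply \eqref{eq:coef} to $f_*$ minus a constant.
It shows that $|\alpha^*_{j+1}-\alpha^*_j|$ is at most $C$ times the oscillation of $f_*$ on a cell common to the supports of $B_j$ and $B_{j+1}$.
The function $f_*$ is uniformly bounded and has $O(K)$ monotone pieces.
Hence $\|\bm D\bm\alpha^*\|_2^2=O(K)$.

Let $u=\hat s-f_*$ have coefficient vector $\bm u$.
Comparing $\hat s$ with $f_*$ and using Lemma \ref{lem:noise}(b), we get
\[
\|u\|^2+c\|\bm D(\bm\alpha^*+\bm u)\|_2^2\le2\ip{\epsilon'}u+O(K)\le C\sqrt{KL}\,\|u\|+O(K).
\]
So $\|u\|^2+\|\bm D\bm u\|_2^2=O(KL)$.
Every index $j$ is within $2L^2$ of some $k$ for which $I_k$ is regular, and there $|u_{k-1}|+|u_k|\le C\|u\|_{I_k}$.
Summing the second differences twice, from $k$ to $j$, gives
\[
u_j^2\le L^{O(1)}\Big(\|u\|_{I_k}^2+\sum_{|i-j|\le3L^2}(\bm D\bm u)_i^2\Big).
\]
Therefore $\int_0^lu^2\le\sum_ju_j^2\le KL^{O(1)}$.
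Adding $\int_0^l(f-f_*)^2=o(KL)$ and dividing by $l$ proves the theorem. \qed

\end{appendices}

\end{document}
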